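# The Price of Sampling Transfer Is Combinatorial Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis often has to be assessed on test data that carry no labels. Sampling transfer lets labeled training samples stand in for test samples, usually by estimating a density ratio. We determine how well any method can do this under covariate shift, when the log density ratio is only known to lie in a bounded class $\mathcal F$. A transfer has *price* $\Delta$ if it succeeds with probability at least $1/2$ and makes no event more than $e^\Delta$ times as likely as under IID labeled test data. For every symmetric convex $\mathcal F$, the optimal price of transferring a constant fraction of $N$ samples equals the combinatorial discrepancy of $\mathcal F$ on $N$ points, up to logarithmic factors. The same algorithm gives the optimal total variation rate for two-layer ReLU networks with bounded weight norm and unrestricted width on $d$ features. Up to logarithms, it produces $N^{\min\{1,(d+3)/(2d)\}}$ nearly IID labeled test samples, and no method produces more. The usual estimate-then-resample guarantee covers only $N^{(d+3)/(2d+3)}$ samples.

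## 1 Introduction

Most guarantees in learning theory need labeled samples from the distribution on which a hypothesis will be used. After a distribution shift, the labeled samples come from the training distribution, while the test samples have no labels. Zhao et al. [1] proposed to bridge this gap by *sampling transfer*. Their Importance Divergence fits a density ratio with a two-layer adapter on frozen features, and then evaluates the hypothesis on reweighted training samples. This raises a basic question: *How faithfully can training samples replace a labeled test sample when the density ratio is unknown?*

Existing guarantees pass through the accuracy of the estimated ratio [1, 2, 3]. An estimate with squared Hellinger error $\delta^2$ justifies resampling about $\delta^{-2}$ points. For a class with metric entropy $\varepsilon^{-q}$, the standard estimation rate [4] therefore supports $N^{2/(2+q)}$ points. This does not tell us whether estimation is the real obstacle. Appendix A reviews related work.

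We introduce *reservoir transfer*, which never estimates the ratio. It pools the two datasets and exchanges their domain labels, recording the resulting imbalance in an auxiliary vector. The unknown ratio cancels from the exchange probabilities. The remaining cost is the combinatorial discrepancy of the class, which measures how well the best choice of signs can balance all its functions at once. We prove a matching lower bound on the price for every symmetric convex class. In total variation, every convex class with $q<2$ admits a polynomial improvement over the estimation-based guarantee. A second lower bound shows that this improvement is optimal for two-layer ReLU networks and for Barron classes.

## 2 Preliminaries

Let $\mathcal P$ and $\mathcal Q$ be the training and test distributions on $\mathcal X\times\mathcal Y$, where $\{0,1\}\subseteq\mathcal Y$. We observe $N\ge3$ labeled IID samples from $\mathcal P$ and, independently, $N$ IID inputs from $\mathcal Q_{\mathcal X}$. We assume covariate shift, so both distributions have the same conditional law of the label.

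Fix a class $\mathcal F$ of functions $\mathcal X\to[-A,A]$, with $A\ge1$. The *model* consists of all pairs $(\mathcal P,\mathcal Q)$ satisfying

$$r=\frac{d\mathcal Q_{\mathcal X}}{d\mathcal P_{\mathcal X}}=e^{f}\qquad\text{for some }f\in\mathcal F.$$

The training distribution is otherwise arbitrary. Suprema over $\mathcal F$ are assumed measurable. Constants $C$ depend only on $A$ and on the fixed parameters of the examples. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$.

A *transfer procedure* is any randomized map from the data to $(\mathcal X\times\mathcal Y)^m\cup\{\bot\}$, where $\bot$ is a reported failure. It has **price** $\Delta\ge0$ if, throughout the model,

$$\Pr(\text{output}=\bot)\le\tfrac12,\qquad \Pr(\text{output}\in E)\le e^{\Delta}\mathcal Q^m(E)\quad\text{for all measurable }E\subseteq(\mathcal X\times\mathcal Y)^m. \tag{1}$$

Let $\Delta^*(N,m)$ be the infimum of attainable prices. Under Eq. (1), every guarantee for IID test data remains valid after $\log(1/\delta)$ is replaced by $\log(1/\delta)+\Delta$. Trying $j$ independent datasets in turn reduces the failure probability to $2^{-j}$ and adds at most $\log2$ to the price.

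The **yield** $m^*(N)$ is the largest $m\le N$ for which some procedure's output is within total variation distance $1/10$ of $\mathcal Q^m$ throughout the model.

Finally, define

$$\operatorname{disc}_N(\mathcal F)=\sup_{k\le N}\ \sup_{\mathbf x_1,\dots,\mathbf x_k}\ \min_{\sigma\in\{\pm1\}^k}\ \sup_{f\in\mathcal F}\Big|\sum_{t\le k}\sigma_tf(\mathbf x_t)\Big|,\qquad \mathsf D_N=1+\operatorname{disc}_N(\mathcal F).$$

This is the classical discrepancy function [5]. Averaging over the signs instead of minimizing would give the unnormalized Rademacher complexity, which can be much larger.

Our question now takes a precise form: *Which property of $\mathcal F$ determines the price and the yield?*

## 3 Reservoir transfer

We first describe the exchange of domain labels. We then bound its cost, show that the bound is optimal, and apply it to hypothesis evaluation.

### 3.1 Exchanging domain labels

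Set

$$\kappa=e^{-3A-3},\qquad\alpha=\frac{\kappa}{1+\kappa},\qquad J=\lceil\log N\rceil,\qquad\eta=\frac1{2J}.$$

Form a pool of $N$ samples, taking each from the test dataset with probability $\alpha$. For its inputs $\mathbf x_1,\dots,\mathbf x_N$, identify $f$ with the vector $(f(\mathbf x_t))_t$ and define

$$\|\xi\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,\xi\rangle|,\qquad\xi\in\mathbb R^N.$$

A theorem of Dadush et al. [6], stated in Appendix B, supplies a positive definite matrix $\Gamma$, depending only on the pooled inputs, such that

$$\max_t(\Gamma^{-1})_{tt}\le\eta,\qquad\mathbb E_{\xi\sim\mathcal N(0,\Gamma)}\|\xi\|_{\mathcal F}\le L:=C\,\mathsf D_N\log^3N. \tag{2}$$

The *reservoir* is a vector $\xi$ with potential

$$U(\xi)=\tfrac12\xi^\top\Gamma^{-1}\xi+\|\xi\|_{\mathcal F}. \tag{3}$$

---

**Algorithm 1** Reservoir transfer

1. Draw $c_1,\dots,c_N$ IID from $\mathrm{Bernoulli}(\alpha)$. Let sample $t$ be the next unused test sample if $c_t=1$, and the next unused training sample otherwise.
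2. Draw $\xi_0$ from $\mathcal N(0,\Gamma)$ conditioned on $\|\xi_0\|_{\mathcal F}\le2L$.
3. For $t=1,\dots,N$, put $\xi'=\xi_{t-1}+(2c_t-1)e_t$. With probability
$$\min\big\{1,\ \kappa^{1-2c_t}e^{U(\xi_{t-1})-U(\xi')}\big\}$$
set $(\xi_t,\tilde c_t)=(\xi',1-c_t)$. Otherwise set $(\xi_t,\tilde c_t)=(\xi_{t-1},c_t)$.
4. **Select** the samples with $\tilde c_t=1$.

---

Step 3 conserves the sum of the reservoir and the vector of domain labels. As a result, it is a valid Metropolis step for every $f\in\mathcal F$ simultaneously. If the reservoir started from the density proportional to $e^{\langle f,\xi\rangle-U(\xi)}$, the selected samples would be exactly IID from $\mathcal Q$. We pay for starting from a law that does not depend on $f$, and for the few selected samples that have no class label.

The norm term in Eq. (3) keeps the first cost linear in the discrepancy. A purely Gaussian reservoir would incur the Kullback–Leibler cost $\frac12f^\top\Gamma f$. For ReLU networks, the worst case of that quantity is at least the square of the optimal cost, up to logarithms (Appendix C.5).

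### 3.2 Cost of the transfer

**Theorem 3.1.** *For every class $\mathcal F$ with values in $[-A,A]$, the following are attained by selecting training samples without reading their class labels.*

1. *For $m\le\alpha N/4$, a price of at most $C\,\mathsf D_N\log^4N$.*
2. *For every $m$, a total variation error of at most $C\sqrt{m\,\mathsf D_N\log^3N/N}$.*

The theorem needs no convexity, smoothness or kernel representation, and no regularity of $\mathcal P$. Its second part gives a yield of order $N/(\mathsf D_N\log^3N)$.

### 3.3 Optimality for every symmetric convex class

**Theorem 3.2.** *If $\mathcal F$ is convex and $\mathcal F=-\mathcal F$, then for all $m\le N$,*

$$1+\Delta^*(N,m)\ge\frac mN\cdot\frac{\mathsf D_N}{C\log^3N}.$$

*Consequently, for $m=\lfloor\alpha N/4\rfloor\ge1$,*

$$\frac{\mathsf D_N}{C\log^3N}\ \le\ 1+\Delta^*(N,m)\ \le\ C\,\mathsf D_N\log^4N.$$

This characterization holds class by class, at finite sample size, and without assuming that the shift is small. The lower bound includes procedures that read labels, learn features, synthesize new inputs, or know $\mathcal Q_{\mathcal X}$.

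### 3.4 Certifying a hypothesis

Let the loss take values in $[0,B]$, and write $\epsilon_{\mathcal Q}(h)$ for the test risk. Let $\mathfrak U_m$ be the expected uniform deviation between empirical and expected risks over a hypothesis space $\mathcal H$, for $m$ IID labeled test samples. Write $\hat\epsilon$ for the empirical risk on an output of price $\Delta$. McDiarmid's inequality and Eq. (1) give, for every $\delta\in(0,1)$,

$$\Pr\left(\text{output}\ne\bot,\ \ \sup_{h\in\mathcal H}|\hat\epsilon(h)-\epsilon_{\mathcal Q}(h)|>\mathfrak U_m+B\sqrt{\frac{\Delta+\log(1/\delta)}{2m}}\right)\le\delta.$$

The bound covers a hypothesis fitted on the same training samples, as in [1]. The same output can also be passed to procedures that do not accept importance weights.

## 4 Results for density ratio models

### 4.1 Results for classes with bounded entropy

Say that a class has *entropy exponent* $q$ if its $L_2$ covering numbers are at most $\exp(C\varepsilon^{-q}\log^C(2/\varepsilon))$ for $\varepsilon\le1$, under every finitely supported probability measure.

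**Corollary 4.1.** *If the symmetric convex hull of $\mathcal F$ has entropy exponent $q$, then*

$$\mathsf D_N=\tilde O\big(N^{(1-1/q)_+}\big),\qquad m^*(N)=\tilde\Omega\big(N^{\min\{1,1/q\}}\big).$$

*For a convex class, it suffices that $\mathcal F$ itself has exponent $q$.*

For every $0<q<2$, this yield is polynomially larger than $N^{2/(2+q)}$.

With fixed dimensions and bounded features and weights, the GELU and Softplus adapter of [1] has a log ratio with bounded derivatives of every order. It therefore lies in a Hölder ball with $q\le1$. When that model is correct, the price is polylogarithmic and the yield is nearly linear.

### 4.2 Results for two-layer networks

On the unit ball of $\mathbb R^d$, let $\mathcal F_{\rm ReLU}$ consist of the networks of any width

$$w_0+\sum_{j\ge1}w_j(\langle\omega_j,\mathbf x\rangle-b_j)_+,\qquad\|\omega_j\|_2=1,\quad|b_j|\le2,\quad\sum_{j\ge0}|w_j|\le1.$$

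For $\beta>0$, let $\mathcal F_\beta$ be the periodic Barron class [7] on $[0,1]^d$:

$$\sum_{\omega\in\mathbb Z^d}w_\omega\cos(2\pi\langle\omega,\mathbf x\rangle+b_\omega),\qquad\sum_\omega|w_\omega|(1+\|\omega\|_\infty)^\beta\le1.$$

**Theorem 4.2.** *Put $a=\frac12+\frac3{2d}$ for $\mathcal F_{\rm ReLU}$ and $a=\frac12+\frac\beta d$ for $\mathcal F_\beta$. For either class,*

$$m^*(N)=\tilde\Theta\big(N^{\min\{1,a\}}\big),\qquad1+\Delta^*(N,\lfloor\alpha N/4\rfloor)=\tilde\Theta\big(N^{(1-a)_+}\big).$$

*If $a<1$ and $m\ge N^a\log^{11}N$, the worst-case total variation error of every procedure tends to $1$, even if $\mathcal Q_{\mathcal X}$ is known.*

The Barron classes realize every $q=1/a\in(1,2)$, so the exponent in Corollary 4.1 cannot be improved in that range.

Table 1: Exponents of $N$ for two-layer ReLU log ratios.

| Feature dimension | Estimation-based yield | Optimal yield | Optimal price |
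|---|---|---|---|
| $3$ | $2/3$ | $1$ | $0$ |
| $6$ | $3/5$ | $3/4$ | $1/4$ |
| $d\ge3$ | $\frac{d+3}{2d+3}$ | $\frac{d+3}{2d}$ | $\frac{d-3}{2d}$ |

## 5 Limitations

We assume covariate shift and a bounded log ratio in a known class. If the conditional label law changes, the output imitates $\mathcal Q_{\mathcal X}\otimes\mathcal P_{Y\mid X}$, so we do not recover the likelihood ratio of [1]. The price is characterized for all symmetric convex classes, but we determine the yield only for the families above and when it is nearly linear. For nonconvex classes, Theorem 3.1 charges for the convex hull and may be loose. Evaluating $\|\cdot\|_{\mathcal F}$ can be computationally hard. We have not optimized the logarithms or the dependence on $A$, and we report no experiments.

## 6 Conclusion

Training samples can replace labeled test samples more faithfully than the accuracy of density ratio estimation suggests. For every bounded symmetric convex class of log ratios, the price is its combinatorial discrepancy, up to logarithms. Reservoir transfer attains this price and gives the optimal yield for two-layer networks.

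## References

[1] Z. Zhao, L. Cao, X. Fan, and W.-S. Zheng. Revealing distribution discrepancy by sampling transfer in unlabeled data. In *NeurIPS*, 2024.

[2] D. Adil and J. Błasiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.

[3] N. Thams, S. Saengkyongam, N. Pfister, and J. Peters. Statistical testing under distributional shifts. *J. R. Stat. Soc. B*, 2023.

[4] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[5] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[6] D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. In *FOCS*, 2018.

[7] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

[8] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *COLT*, 2023.

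[9] A. Pagnoni, S. Gramatovici, and S. Liu. PAC learning guarantees under covariate shift. arXiv:1812.06393, 2018.

[10] D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Ann. Statist.*, 2021.

[11] M. Creutz. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.*, 1983.

[12] R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.*, 2022.

[13] B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.

[14] C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.*, 2024.

[15] Y. P. Liu, A. Sah, and M. Sawhney. A Gaussian fixed point random walk. In *ITCS*, 2022.

[16] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

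[17] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

[18] J. Bourgain and V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.*, 1987.

[19] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.

[20] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Struct. Algorithms*, 1998.

[21] M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.

[22] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constr. Approx.*, 2025.

## A Related work

### A.1 Density ratios and resampling

Block and Polyanskiy [8] characterize approximate rejection sampling with a known ratio. Pagnoni et al. [9] use estimated ratios on discrete spaces. Thams et al. [3] transfer arbitrary tests through resamples of size $o(\sqrt N)$, using known or sufficiently accurate weights. Adil and Błasiok [2] bound the error of estimated importance weights for unrestricted labels. For a single mean, estimators that use the labels can already outperform ratio estimation [10]. Our guarantees concern the joint law of one sample that serves all later analyses.

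### A.2 Sampling without learning

Exchanging a conserved quantity with an auxiliary variable is the idea of Creutz's demon algorithm [11]. Co-sufficient sampling and its approximate version [12] remove an unknown parameter by conditioning on a statistic. Sample amplification [13] shows that producing convincing samples can be easier than learning their law.

### A.3 Discrepancy

Discrepancy is a standard tool for representative subsets [5] and experimental design [14]. Balancing walks with a prescribed stationary law appear in [15]. The two terms of Eq. (3) resemble the correlated Gaussian and $K$-norm mechanisms of differential privacy [16, 17], and Eq. (1) resembles a pure privacy guarantee. The geometric results that we use are due to [6, 18, 19]. Our contributions are their conversion into a transfer procedure and the two statistical lower bounds.

## B Geometry of the class

**Lemma B.1** ([6]). *Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with unit ball $\mathcal B$, and let $\mathrm{hd}=\max_{S\subseteq[N]}\min_{\sigma\in\{\pm1\}^S}\|\sum_{t\in S}\sigma_te_t\|$.*

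1. *Some positive definite $\Gamma_0$ satisfies $\max_t(\Gamma_0^{-1})_{tt}\le1$ and $\mathbb E_{\mathcal N(0,\Gamma_0)}\|\xi\|\le C\,\mathrm{hd}\,\log^{5/2}N$.*
2. *$\mathrm{hd}\le C\log N\cdot\max_{S\ne\emptyset}\operatorname{vol}(\mathcal B\cap\mathbb R^S)^{-1/|S|}$.*

We apply this to the norm $\|\xi\|_{\mathcal F}+\|\xi\|_1/N$, for which $\mathrm{hd}\le\mathsf D_N$. Taking $\Gamma=\Gamma_0/\eta$ gives Eq. (2). After enlarging $C$, we can choose $\Gamma$ measurably from the rational matrices.

For symmetric convex $\mathcal F$, let $\phi_N$ be the supremum of $k\varepsilon$ over all $k\le N$ and all $k$-point sets on which the restriction of $\mathcal F$ contains $[-\varepsilon,\varepsilon]^k$.

**Lemma B.2.** $\mathsf D_N\le C(1+\phi_N)\log^3N$.

*Proof.* Fix $N$ points. Let $K$ be the closure of the restriction of $\mathcal F$ to them, and put $K'=K+[-1/N,1/N]^N$. The section $\mathcal B\cap\mathbb R^S$ is the polar of the coordinate projection $K'_S$. The Bourgain–Milman inequality [18] states that

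$$(\operatorname{vol}V\cdot\operatorname{vol}V^\circ)^{1/k}\ge1/(Ck)$$

for symmetric convex bodies $V\subset\mathbb R^k$. Hence $\mathrm{hd}\le Ckw\log N$ for some $S$, where $k=|S|$ and $w=\operatorname{vol}(K'_S)^{1/k}\le4A$.

If $w\le8/N$, we are done. Otherwise, any cover of $K_S$ by $\ell_\infty$ balls of radius $w/8$ needs at least $2^k$ balls, because doubling their radii covers $K'_S$.

By [19], a $[-A,A]$-valued class on $k$ points has log covering number at most $C(1+k')\log^2(4Ak/\varepsilon)$ at $\ell_\infty$ radius $\varepsilon\le A$. Here $k'$ is its fat-shattering dimension at scale $\varepsilon/4$. Thus $k\le C(1+k')\log^2N$, where some $k'$ points are shattered at scale $w/32$.

Let $f_\sigma$ be the shattering functions. Each $(f_\sigma-f_{-\sigma})/2\in\mathcal F$ has signs $\sigma$ and magnitudes at least $w/32$ on these points. By separation, their convex hull contains $[-w/32,w/32]^{k'}$. Therefore $k'w\le32\phi_N$, and $kw\le C(1+\phi_N)\log^2N$. ∎

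## C Proofs

### C.1 Proof of Theorem 3.1

Write $z_t=(\mathbf x_t,y_t)$ for pooled sample $t$, including its label even when unobserved. Put $\Delta_0=1+4L$.

**Step 1: the law of the relabeled pool.** Condition on $z=(z_t)_t$. The $c_t$ are then independent, with Bernoulli laws $\mu_t$ of odds $\kappa e^{f_t}$. Let $\gamma$ be the density of $\mathcal N(0,\Gamma)$, and define

$$\nu_f(\xi)=Z_f^{-1}\gamma(\xi)\,e^{\langle f,\xi\rangle-\|\xi\|_{\mathcal F}}.$$

The exponent is nonpositive, so $Z_f\le1$.

The map $(\xi,c)\mapsto(\xi+(2c-1)e_t,1-c)$ is a volume-preserving involution that fixes $\langle f,\xi\rangle+cf_t$. The ratio of the densities of $\nu_f\otimes\mu_t$ at its two ends is therefore the ratio used in Algorithm 1. By detailed balance, step $t$ preserves $\nu_f\otimes\mu_t$. The whole pass thus preserves $\nu_f\otimes\mu_1\otimes\dots\otimes\mu_N$.

By Eq. (2) and Markov's inequality, the actual initial density satisfies $\rho_0\le2\gamma\,\mathbf 1\{\|\xi\|_{\mathcal F}\le2L\}$. Hence

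$$\rho_0\le2e^{4L}\nu_f\le e^{\Delta_0}\nu_f.$$

Markov kernels preserve domination. Integrating over $z$ gives

$$\operatorname{Law}(z,\tilde c)\le e^{\Delta_0}\operatorname{Law}(z,c). \tag{4}$$

Under $\operatorname{Law}(z,c)$, the samples marked $1$ are IID from $\mathcal Q$ given their positions. For the number $M=\sum_t\tilde c_t$ of selected samples, Eq. (4) and a Chernoff bound give

$$\Pr(M<\alpha N/2)\le e^{\Delta_0-\alpha N/8}. \tag{5}$$

**Step 2: few selected samples are unlabeled.** Let $K=\sum_tc_t\tilde c_t$. We claim that

$$\mathbb EK\le1+\Delta_0. \tag{6}$$

Condition again on $z$. Let $\rho_t$ be the law of $\xi_t$, and set

$$H_t=\mathrm{KL}(\rho_t\|\nu_f),\qquad I_t=\mathrm{KL}\big(\operatorname{Law}(\xi_t,\tilde c_t)\,\|\,\rho_t\otimes\mu_t\big).$$

Since $c_t$ is independent of $\xi_{t-1}$, data processing and the chain rule give $H_{t-1}\ge H_t+I_t$. Thus $\sum_tI_t\le H_0\le\Delta_0$.

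Fix $t$, and write

$$g=(\Gamma^{-1}\xi_{t-1})_t,\quad g'=(\Gamma^{-1}\xi_t)_t,\quad F(u)=\Pr(g>u),\quad p=\mu_t(1).$$

We have $|g-g'|\le\eta$ and $(1-p)\kappa\ge pe^{-A}$. Since $\|e_t\|_{\mathcal F}\le A$,

$$U(\xi_{t-1})-U(\xi_{t-1}-e_t)\ge g-\tfrac\eta2-A,\qquad U(\xi_{t-1}+e_t)-U(\xi_{t-1})\le g+\tfrac\eta2+A. \tag{7}$$

For $u\in[2A+2,2A+3]$, consider $E=\{g'>u,\ \tilde c_t=1\}$. If $g>u+\eta$ and $c_t=0$, a flip has probability at least $\kappa e^{u-A}$ and causes $E$. Therefore $\Pr(E)\ge e^2pF(u+\eta)$.

Under $\rho_t\otimes\mu_t$, the event $E$ has probability at most $pF(u-\eta)$. The variational formula for KL, applied to $\mathbf 1_E$, gives $\Pr(E)\le I_t+e\,pF(u-\eta)$. Combining the two bounds,

$$pF(u+\eta)\le e^{-2}I_t+e^{-1}pF(u-\eta).$$

Iterating over $u=2A+2+2j\eta$ for $0\le j<J$ gives

$$pF(2A+3-\eta)\le e^{-J}+I_t.$$

By Eq. (7), a test sample can remain unflipped only if $g>2A+3-\eta$. Hence $\Pr(c_t\tilde c_t=1)\le e^{-J}+I_t$. Summing over $t$ proves Eq. (6).

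**Step 3: the price.** Let $K_0=\lceil4(1+\Delta_0)\rceil$. If $K_0>\alpha N/4$, return the first $m$ training samples, at price $Am\le AK_0$.

Otherwise, report failure if $K>K_0$ or $M<\alpha N/2$. By Eqs. (5) and (6), this has probability at most $1/4+e^{-2}<1/2$. On success, return the first $m$ selected samples that have labels.

This output is one of at most $\binom{m+K_0}{K_0}\le N^{K_0}$ subsequences of the first $m+K_0$ selected samples. By Eq. (4), each fixed subsequence exists and lies in a set $E$ with probability at most $e^{\Delta_0}\mathcal Q^m(E)$. A union bound gives price $\Delta_0+K_0\log N\le C\,\mathsf D_N\log^4N$.

**Step 4: total variation.** We may assume $m\le\alpha N/2$ and $\Delta_0\le\alpha N/16$, since otherwise the claim is trivial. If $M\ge\alpha N/2$, return a uniformly random ordered $m$-tuple of distinct selected samples. Report failure if $M$ is smaller or if the tuple contains an unlabeled sample.

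By Eq. (4) and the chain rule, the KL divergence of the selected samples from $\mathcal Q^M$, given $\tilde c$, has expectation at most $\Delta_0$. Randomly permuting them cannot increase it. After permutation there are $\lfloor M/m\rfloor\ge\alpha N/(4m)$ disjoint blocks of length $m$ with the same law. Divergence from a product measure is at least the sum of the divergences of the blocks.

Pinsker's and Jensen's inequalities now bound the total variation error by

$$\sqrt{\frac{2m\Delta_0}{\alpha N}}+\frac{2m\,\mathbb EK}{\alpha N}+e^{-\alpha N/16}.$$

As the error is also at most $1$, it is at most $C\sqrt{m\Delta_0/N}$. ∎

### C.2 Proof of Theorem 3.2

Suppose the restriction of $\mathcal F$ to $\mathbf x_0,\dots,\mathbf x_k$ contains $[-\varepsilon,\varepsilon]^{k+1}$, where $k<N$. Put $\theta=\min\{\varepsilon,1\}$.

Let $\mathcal Q_{\mathcal X}$ give mass $1/(20N)$ to each $\mathbf x_j$ with $j\ge1$, and the rest to $\mathbf x_0$. For $S\subseteq[k]$, obtain $\mathcal P_S$ by multiplying the masses in $S$ by $e^\theta$ and taking the excess from $\mathbf x_0$. The mass at $\mathbf x_0$ changes by a factor in $[e^{-\theta|S|/(5N)},1]$. All these pairs therefore belong to the model. Give every input the label $0$.

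Consider a procedure of finite price $\Delta$. Almost surely, it outputs only inputs seen in training. Otherwise it would, with positive probability, output some unseen $\mathbf x_j$ with label $0$. Changing the true label of $\mathbf x_j$ to $1$ leaves that probability unchanged and violates Eq. (1).

Let $E_S$ be the event that the procedure succeeds and that $S$ is exactly the set of indices $j\ge1$ appearing in its output. On a training sample containing all points of $S$, the likelihood ratio of $\mathcal P_S^N$ to $\mathcal P_\emptyset^N$ is at least $e^{\theta|S|-\theta|S|/5}$. The test data have the same law in both cases. Hence

$$\Pr\nolimits_\emptyset(E_S)\le e^{-\theta|S|/2}\Pr\nolimits_S(E_S)\le e^{\Delta-\theta|S|/2}\mathcal Q^m(E_S). \tag{8}$$

Under $\mathcal Q^m$, the number of distinct indices $j\ge1$ has mean $\mu\ge km/(40N)$. Occupancy indicators are negatively associated [20], so this number is below $\mu/2$ with probability at most $e^{-\mu/8}$. Summing Eq. (8) over $S$ gives

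$$\tfrac12\le e^\Delta\big(e^{-\mu/8}+e^{-\theta\mu/4}\big),\qquad\text{so}\qquad\Delta\ge\frac{m\,k\theta}{320N}-\log4.$$

Finally, $k\theta\ge(k+1)\varepsilon/A-1$. Taking the supremum over cubes gives $1+\Delta\ge m(1+\phi_N)/(CN)$. Lemma B.2 proves the lower bound, and Theorem 3.1 supplies the upper bound. ∎

### C.3 Proof of Corollary 4.1

Passing to the symmetric convex hull does not change the discrepancy. If the hull contains $[-\varepsilon,\varepsilon]^k$ on $k$ points, a volume comparison shows that its empirical $L_2$ covering number at radius $\varepsilon/C$ is at least $2^k$. For $\varepsilon\ge1/N$, this forces $k=\tilde O(\varepsilon^{-q})$. Smaller $\varepsilon$ give $k\varepsilon\le1$.

Thus $\phi_N=\tilde O(N^{(1-1/q)_+})$, and Lemma B.2 and Theorem 3.1 apply. If $\mathcal F$ is convex, its symmetric convex hull is $\{tf-(1-t)f':f,f'\in\mathcal F,\ t\in[0,1]\}$, which has the same entropy exponent. ∎

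### C.4 A lower bound in total variation

We hide many weak components in the training distribution. Each is hard to detect, but together they bias every large selection of training samples. Put $\ell=\log^2N$ and $\tau=\ell^{-3}$. Call a quantity *negligible* if it is smaller than every fixed power of $1/N$ as $N\to\infty$.

**Lemma C.1.** *Consider $k$ inputs with $300N\le k\le CN$, an integer $1\le s\le N$, and a symmetric law $\pi$ on $\{g\in\mathbb R^k:\|g\|_2\le\tau\}$. Assume the following.*

1. *The covariance $\Sigma$ of $\pi$ has $\Sigma_{tt}=\sigma^2\ge N^{-2}$ and $\sum_{j\ne t}|\Sigma_{tj}|\le\sigma^2/(16\ell)$ for every $t$.*
2. *For every sum $f$ of at most $s$ vectors in the support of $\pi$, we have $\|f\|_\infty\le1$, and $\log(k^{-1}\sum_te^{f_t})-f$ is the restriction of a member of $\mathcal F$.*

*If $m\le N$ and $ms\sigma^2\to\infty$, the worst-case total variation error of every procedure tends to $1$.*

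*Proof.* Let $\mathcal Q_{\mathcal X}$ be uniform on the inputs, and let $\mathcal P_{\mathcal X}\propto e^f$, where $f$ is a sum of $s-1$ independent draws from $\pi$. Give each input a fixed label, chosen by an independent fair coin.

Generate independent counts $n_t\sim\mathrm{Poisson}(\lambda_t)$, with $\lambda_t=e^{f_t}/50\le1/16$. Shuffle the resulting samples and give the first $N$ to the procedure, reporting failure if there are too few. The expected total exceeds $2N$, so this changes the experiment negligibly. The output now depends on $f$ only through the counts.

**Step 1: adding one component.** Condition on $f$, and put $Z=n-\lambda$. The likelihood ratio of the counts under $f+g$ to that under $f$ is

$$\Lambda_g=e^{Y_g},\qquad Y_g=\langle g,Z\rangle-\sum_t\lambda_t(e^{g_t}-1-g_t).$$

The subtracted term lies in $[0,\tau^2]$. The Poisson moment generating function gives $\mathbb E\Lambda_g^2\le2$ and $\mathbb Ee^{\pm\langle g,Z\rangle/\tau}\le e$. With $\zeta=\ell^{-2}$, it follows that $\Pr(|Y_g|>\zeta)\le Ce^{-\ell}$, which is negligible.

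Define $W_t=\int g_t\Lambda_g\,\pi(dg)$. We claim that

$$\mathbb E\big(\sigma^2(n_t-\tfrac14)-W_t\big)_+\quad\text{is negligible, uniformly in }t\text{ and }f. \tag{9}$$

Let $\psi(y)=e^y-1-y$. Since $\mathbb E\Lambda_g=1$ and $\pi$ is symmetric,

$$W_t=(\Sigma Z)_t+R_t,\qquad R_t=\int g_t\big(\psi(Y_g)-\mathbb E\psi(Y_g)\big)\,\pi(dg).$$

Outside an event of negligible probability, all counts are at most $\ell$. Condition 1 then gives $(\Sigma Z)_t\ge\sigma^2(n_t-1/8)$.

To bound $R_t$, truncate the counts at $\ell$. Also replace $\psi$ outside $[-\zeta,\zeta]$ by its tangent lines, obtaining a convex $2\zeta$-Lipschitz function $\bar\psi$. By Cauchy–Schwarz, these changes alter $R_t$ negligibly in $L_1$.

Split $g_t=g_t^+-g_t^-$. Each function $\int g_t^\pm\bar\psi(Y_g)\,\pi(dg)$ is convex in the truncated counts. Since $\Sigma\preceq2\sigma^2I$, its derivative in any unit direction $u$ has magnitude at most

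$$2\zeta\int|g_t|\,|\langle g,u\rangle|\,\pi(dg)\le3\zeta\sigma^2.$$

Talagrand's inequality [21] states that a convex $b$-Lipschitz function of independent variables in $[0,\ell]$ deviates from its mean by more than $y$ with probability at most $Ce^{-y^2/(Cb^2\ell^2)}$. Taking $y=\sigma^2/32$ gives probability at most $Ce^{-\ell^2/C}$.

Thus $|R_t|\le\sigma^2/8$ outside an event of negligible probability. Both $W_t$ and $n_t$ have bounded second moments, so Eq. (9) follows.

**Step 2: every large selection is biased.** Let $S\subseteq[k]$ index the distinct inputs in the output, with $S=\emptyset$ on failure. Let $G$ be the event that at least $m/2$ elements of $S$ have $n_t\ge1$. Set

$$u=\mathbf 1_S\mathbf 1_G,\qquad V=ms\sigma^2,\qquad b=V^{3/4},\qquad\Phi(y)=\frac1{1+y^2/b^2}.$$

Then $|y\Phi(y)|\le b$ and $|\Phi'|\le1/b$.

Run the same experiment with $s$ components instead of $s-1$. There, the expectation of $\langle f,u\rangle\Phi(\langle f,u\rangle)$ is at most $b$. Exchangeability of the components and a change of measure express this expectation in the original experiment:

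$$\begin{aligned}b&\ge s\,\mathbb E\int\langle g,u\rangle\,\Phi(\langle f+g,u\rangle)\,\Lambda_g\,\pi(dg)\\&\ge s\,\mathbb E\big[\Phi(\langle f,u\rangle)\langle W,u\rangle\big]-\frac sb\,\mathbb E\int\langle g,u\rangle^2\Lambda_g\,\pi(dg).\end{aligned}$$

The last expectation is at most $5m\sigma^2$. Indeed, $\Sigma\preceq2\sigma^2I$, $\|u\|_2^2\le m$, and the part where $\Lambda_g>2$ is negligible.

On $G$ we have $\sum_{t\in S}(n_t-1/4)\ge m/4$. Eq. (9) therefore gives

$$\mathbb E\big[\Phi(\langle f,\mathbf 1_S\rangle)\mathbf 1_G\big]\le\frac4V\Big(b+\frac{5V}b+o(1)\Big)\longrightarrow0. \tag{10}$$

**Step 3: a distinguishing statistic.** For given $f$ and labeling, define the following $[0,1]$-valued function of the output:

$$T=\Phi(\langle f,\mathbf 1_S\rangle)\,\mathbf 1\{|S|\ge3m/4\}\,\mathbf 1\{\text{all output labels are correct}\}.$$

Since $s\sigma^2\le N\tau^2/k\le1$, we have $m\to\infty$. If $|S|\ge3m/4$ and $G$ fails, the procedure must guess at least $m/4$ independent fair labels. Together with Eq. (10), this gives $\mathbb ET\to0$.

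For a true sample from $\mathcal Q^m$, all labels are correct and $|S|\ge3m/4$ with probability tending to $1$. Moreover, $S$ is independent of $f$, so $\mathbb E\langle f,\mathbf 1_S\rangle^2\le2V=o(b^2)$. In this case $\mathbb ET\to1$. The total variation error, averaged over $f$ and the labeling, thus tends to $1$. ∎

### C.5 Proof of Theorem 4.2

**Achievability.** Siegel [22] shows that ReLU networks with unit directions and bounded total coefficient mass can be approximated uniformly on the unit ball within $Cn^{-1/2-3/(2d)}$, using $n$ neurons of bounded total coefficient mass. Neurons with $|b_j|>1$ contribute only an affine function. Discretizing the parameters gives entropy $Cn\log n$ at radius $Cn^{-a}$.

For $\mathcal F_\beta$, keep the $O(n)$ frequencies with $\|\omega\|_\infty\le n^{1/d}$, and discard those above $n^{a/\beta}$ at cost $n^{-a}$. The remaining coefficients have mass at most $n^{-\beta/d}$. Sampling $n$ of their terms (Maurey's argument) approximates this part within $n^{-a}$ in any given $L_2$ norm. Discretization again gives entropy $Cn\log n$ at radius $Cn^{-a}$.

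Both classes thus have exponent $q=1/a$, and Corollary 4.1 and Theorem 3.1 apply. This settles $a\ge1$. For $a<1$, we verify the conditions of Lemma C.1.

**Barron classes.** Take the grid $\{0,1/n,\dots,(n-1)/n\}^d$, with $k=n^d\in[300N,CN]$. Let

$$g(\mathbf x)=\tau k^{-1/2}\cos(2\pi\langle\omega,\mathbf x\rangle+b),$$

where $\omega$ is uniform on $\{0,\dots,n-1\}^d$ and $b$ is uniform on $[0,2\pi]$. Then $\|g\|_2\le\tau$ and $\Sigma=\tau^2I/(2k)$.

A sum of at most $s=\lfloor k^{1-a}/(2\tau)\rfloor$ components has Barron norm at most $1/2$. Its normalizing constant has magnitude at most $1/2$, so Condition 2 holds. Finally, $s\sigma^2\asymp N^{-a}\log^{-6}N$.

**ReLU networks.** Here $d\ge4$. Put $R=d+3$ and

$$\varphi(t)=\sum_{j=0}^R(-1)^j\binom Rj(t-j)_+.$$

This function is nonzero and supported on $[0,R]$. Its second distributional derivative annihilates polynomials of degree below $R$, so its moments of orders $0,\dots,d$ vanish. The same holds for its autocorrelation $\chi(u)=\int\varphi(t)\varphi(t+u)\,dt$.

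Take a cubic grid of spacing $\delta\asymp N^{-1/d}$ inside the ball of radius $1/2$, with $k\in[300N,CN]$ points. Put $h=\delta/\ell$, and let

$$g(\mathbf x)=\pm\vartheta\,\varphi\big((\langle\omega,\mathbf x\rangle-b)/h\big).$$

The sign, the unit direction $\omega$, and $b\in[-1,1]$ are independent and uniform. For large $N$, the support of $g$ is a slab of width $Rh\le\delta$, containing at most $C\delta^{1-d}$ grid points. Choosing $\vartheta=\tau\delta^{(d-1)/2}/C$ therefore ensures $\|g\|_2\le\tau$.

Integrating over $b$ gives

$$\mathbb E\,g(\mathbf x)g(\mathbf x')=\tfrac12\vartheta^2h\,\mathbb E_\omega\,\chi\big(\langle\omega,\mathbf x-\mathbf x'\rangle/h\big).$$

In particular, $\sigma^2=\frac12\vartheta^2h\chi(0)\asymp\tau^2/(N\ell)$.

The density $p$ of one coordinate of $\omega$ is smooth on $[-1/2,1/2]$. For distinct grid points at distance $D$, Taylor expansion and the vanishing moments give

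$$\Big|\mathbb E_\omega\,\chi(D\omega_1/h)\Big|=\Big|\frac hD\int\chi(u)\,p(hu/D)\,du\Big|\le C(h/D)^{d+2}.$$

Summing over the grid gives $\sum_{j\ne t}|\Sigma_{tj}|\le C\sigma^2\ell^{-d-2}$. This proves Condition 1 for large $N$.

Each component is a network with coefficient mass $2^R\vartheta/h$ and biases in $[-2,2]$. Take

$$s=\big\lfloor h/(2^{R+3}\vartheta)\big\rfloor\asymp N^{1-a}/(\ell\tau).$$

A sum of at most $s$ components has coefficient mass at most $1/8$ and supremum norm at most $3/8$. Adding its normalizing constant keeps it in $\mathcal F_{\rm ReLU}$, which proves Condition 2. Here $s\sigma^2\asymp N^{-a}\log^{-10}N$.

**Conclusion.** For both classes, Lemma C.1 applies at $m=\lceil N^a\log^{11}N\rceil$. Discarding outputs extends the conclusion to larger $m$. Part 2 of Theorem 3.1 then forces $\mathsf D_N=\tilde\Omega(N^{1-a})$, and Theorem 3.2 gives the stated price. ∎

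The ReLU construction also justifies the remark in Section 3.1. We have $sg\in\mathcal F_{\rm ReLU}$ and $\Sigma\succeq\sigma^2I/2$. On any $N$ of the grid points, $\max_t(\Gamma^{-1})_{tt}\le1$ implies $\operatorname{tr}\Gamma\ge N$. Hence

$$\sup_{f\in\mathcal F_{\rm ReLU}}f^\top\Gamma f\ge\tfrac12s^2\sigma^2N=\tilde\Omega\big(N^{2(1-a)}\big).$$
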